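# Degree-4 Sum-of-Squares Attains the Exact Recovery Threshold on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Many inference tasks on graphs ask for binary node labels, given one noisy measurement of each edge. Maximum likelihood for this task is a quadratic problem over the hypercube, and its usual semidefinite relaxation is known to be statistically optimal only on special graphs. Bello, Ke and Honorio observed that the degree-4 sum-of-squares (SoS) relaxation recovers the labels more often, and sought a graph-theoretic explanation. We show that this relaxation reaches the information-theoretic threshold on *every* graph, with the sharp constant. For fixed noise $p$ and any $\varepsilon>0$, its failure probability is at most a constant times $\sum_C (2\sqrt{p(1-p)})^{(1-\varepsilon)|C|}$, where $C$ ranges over the cuts of the graph. The same sum with $1+\varepsilon$, capped at one, bounds the error of every estimator from below, up to a constant. Higher levels of the hierarchy therefore cannot improve the threshold, whereas the first level can fail even when the edge connectivity is polynomially large.

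## 1 Introduction

Recovering labels from pairwise comparisons is a basic step in image segmentation, community detection and synchronization. In its simplest form, each node of a graph $G=(V,E)$ has a hidden sign, and each edge $uv$ carries a noisy report $X_{uv}\in\{\pm1\}$ of whether its endpoints agree. The labels are estimated by solving

$$\max_{y\in\{\pm1\}^V}\ \sum_{uv\in E}X_{uv}\,y_uy_v. \tag{1}$$

This problem is NP-hard (Barahona 1982), so one asks when a convex relaxation of it returns the hidden labels.

We use the edge model of Globerson et al. (2015), also called the censored block model. Abbe et al. (2014) and Bello and Honorio (2019) proved that the semidefinite programming (SDP) relaxation succeeds under expansion assumptions. Hajek et al. (2016) and Bandeira (2018) showed that it attains the sharp threshold on Erdős–Rényi graphs. Chen, Kamath, Suh and Tse (2016) treated rings, lines and grids with algorithms designed for those geometries. For general graphs, Chen, Suh and Goldsmith (2016) analyzed problem (1) itself in terms of cuts.

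Two earlier works are closest to ours. Bello et al. (2021) found empirically that the degree-4 SoS relaxation outperforms the SDP, and interpreted its dual variables as weights on Johnson and Kneser graphs. Their analysis leaves open how large the improvement is. Makarychev et al. (2014) proved that the SDP with triangle inequalities is exact on stable instances of Max Cut. In our terms, their condition asks every cut to contain $\Omega(\sqrt{\log n}\log\log n)$ times more correct edges than corrupted ones, which does not hold at constant noise.

**Contributions.** We prove that the union bound over cuts, the usual guarantee for problem (1), also holds for its degree-4 relaxation, with an arbitrarily small loss in the exponent. The graph is unrestricted. Consequently, if any estimator achieves exact recovery on a sequence of graphs at noise $p$, then the degree-4 relaxation does so at every smaller noise level. The relaxation needs no knowledge of $p$, certifies that its output solves (1), and tolerates a monotone adversary.

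## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected graph with $V=\{1,\dots,n\}$ and $n\ge2$. Parallel edges are allowed. A *cut* is the set of edges joining the two sides of an unordered partition of $V$ into two nonempty sets. We write $k$ for the smallest size of a cut, and define

$$Z_G(\beta)=\sum_{\text{cuts }C}e^{-\beta|C|}.$$

Metrics may vanish on distinct points. For an edge $e=uv$ we write $d(e)=d(u,v)$, and $d(E)=\sum_e d(e)$. Let $\mathcal D$ be the cone of *negative-type metrics* on $V$, that is, metrics of the form $d(u,v)=\|x_u-x_v\|^2$ for Euclidean vectors $x_u$.

**Problem definition.** Fix $p\in(0,1/2)$ and an unknown $y^*\in\{\pm1\}^V$. Independently for each edge, $X_{uv}=-y^*_uy^*_v$ with probability $p$, in which case the edge is *corrupted*, and $X_{uv}=y_u^*y_v^*$ otherwise. The goal is to output $\pm y^*$. Let $\mathrm{err}_{\rm opt}$ be the least error probability of any estimator when $y^*$ is uniform, and put

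$$I=I(p)=-\log\big(2\sqrt{p(1-p)}\big).$$

### 2.1 Semidefinite Programming Relaxation

The SDP maximizes $\sum_{uv\in E}X_{uv}Y_{uv}$ over positive semidefinite matrices $Y$ with unit diagonal. It is the first level of the SoS hierarchy (Parrilo 2000, Lasserre 2001).

### 2.2 Sum-of-Squares Hierarchy

The degree-4 relaxation uses a matrix $Y$ indexed by the subsets of $V$ of size $0$ or $2$:

$$\max\ \sum_{uv\in E}X_{uv}Y_{\emptyset,\{u,v\}}\quad\text{subject to}\quad Y\succeq0,\quad Y_{\emptyset,\emptyset}=1,\quad Y_{S,T}\text{ depends only on }S\triangle T. \tag{2}$$

This is problem (5) of Bello et al. (2021) with repeated rows removed. It *succeeds* if the moment matrix of $y^*$ is its unique optimizer. We write $\mathrm{err}_{\rm SoS}$ for its failure probability. By symmetry, we may analyze it with $y^*=\mathbf 1$.

**Proposition 1.** *Problem (2) succeeds whenever*

$$\sum_{e\in E}X_e\,d(e)>0\qquad\text{for all nonzero }d\in\mathcal D. \tag{3}$$

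## 3 On the Optimality of the Degree-4 Relaxation

Our main result is the following. Appendix A contains all proofs.

**Theorem 1.** *For every $p\in(0,1/2)$ and $\varepsilon\in(0,1)$ there is a constant $A$ such that, for every graph $G$, condition (3) fails with probability at most $A\,Z_G((1-\varepsilon)I)$. In particular,*

$$\mathrm{err}_{\rm SoS}\le A\,Z_G\big((1-\varepsilon)I\big).$$

To confirm that the exponent is the right one, we include a converse.

**Proposition 2.** *For every $p\in(0,1/2)$ and $\varepsilon>0$ there is $a>0$ such that, for every graph $G$,*

$$\mathrm{err}_{\rm opt}\ge a\min\big\{1,\ Z_G((1+\varepsilon)I)\big\}.$$

*If $Z_G((1+\varepsilon)I)\ge1$, then also $\mathrm{err}_{\rm opt}\ge1-a^{-1}e^{-ak}$.*

**Corollary 1.** *Consider any sequence of graphs $G_n$.*

1. *If $\mathrm{err}_{\rm opt}\to0$ at noise $p$, then $\mathrm{err}_{\rm SoS}\to0$ at every noise $p'\in(0,p)$.*
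2. *Suppose that $k\to\infty$ and that the solution $\beta_n$ of $Z_{G_n}(\beta_n)=1$ tends to $\beta^*$. Then $\mathrm{err}_{\rm SoS}\to0$ if $I>\beta^*$, and $\mathrm{err}_{\rm opt}\to1$ if $I<\beta^*$.*
3. *If $kI\ge(2+\varepsilon)\log n$, then $\mathrm{err}_{\rm SoS}\to0$.*

**Remark 1.** Condition (3) is preserved when an adversary repairs corrupted edges or inserts correct ones. Theorem 1 therefore also holds against a monotone adversary in the sense of Feige and Kilian (2001).

**Remark 2.** Proposition 1 uses only the row of $Y$ indexed by $\emptyset$ and the entries indexed by intersecting pairs. So the Kneser constraints of Bello et al. (2021) are not needed to reach the threshold. Their smallest formulation omits the row $\emptyset$, which we keep.

### 3.1 The Averaged Metric

If (3) fails too often, we average the violating metrics over the noise and obtain one deterministic metric $\rho$. We may then tailor the argument to $\rho$, and tolerate any error that is linear in $d$ and small at $d=\rho$.

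**Definition 1.** A *penalty* is a deterministic linear function $\Phi$ of $d$ that is nonnegative on all metrics. Its *cost* is $\Phi(\rho)$.

**Theorem 2.** *For all $\beta,b,\zeta>0$ there is $k_0$ with the following property. Suppose that $k\ge k_0$ and $Z_G(\beta)\le1/2$. Let $(w_e)_{e\in E}$ be independent, with*

$$|w_e|\le b,\qquad \mathbb E e^{-w_e}\le e^{-\beta},\qquad \mathbb E e^{-2w_e}\le1. \tag{4}$$

*Then for every metric $\rho$ with positive distances there is a penalty $\Phi$ of cost at most $\zeta\rho(E)$ such that, with probability at least $1-3Z_G(\beta)$,*

$$\sum_e w_e\,d(e)+\Phi(d)\ge0\qquad\text{for all }d\in\mathcal D.$$

### 3.2 Networks and Reductions

We prove Theorem 2 by simplifying $G$ from the smallest scale of $\rho$ to the largest, until one vertex remains. Lengths and diameters refer to $\rho$ unless stated otherwise.

Constants in $O(\cdot)$ depend only on $\beta$ and $b$. We choose $\eta\in(0,1/8)$ first, and constants in $O_\eta(\cdot)$ may also depend on it. We then choose $\gamma\in(0,1)$ small in terms of $\eta$. The parameter $\Lambda$ is always large in terms of all of these, and we set

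$$Q=\lceil e^{2\gamma\Lambda}\rceil,\qquad \alpha=\Lambda^{-1/3}.$$

**Definition 2.** A *network* $N$ is a connected multigraph on points of $V$, or copies of such points, with loops discarded. Each edge has a deterministic *capacity* $\beta_e\ge0$ and a random *weight* $w_e$. The weights are independent and satisfy $\mathbb Ee^{-w_e}\le e^{-\beta_e}$. Each edge is designated *thin* or *thick*. A thin edge must have $\beta_e=\beta$ and satisfy (4).

We write $|N|$ for the number of edges, and

$$N(d)=\sum_e w_ed(e),\qquad Z(N)=\sum_{\text{cuts }C}\exp\Big(-\sum_{e\in C}\beta_e\Big).$$

Let $m(d)$ and $\ell(d)$ be the total $d$-lengths of the thin and thick edges, respectively. We abbreviate $m=m(\rho)$ and $\ell=\ell(\rho)$. The *mass* of the network is $M=m+\Lambda\ell$.

**Definition 3.** A *reduction* of $N$ to $N'$ consists of a penalty $\Phi$ and an event, of probability $\delta$, outside which $N(d)+\Phi(d)\ge N'(d)$ for all $d\in\mathcal D$. Its *cost* is $\Phi(\rho)$. Its *loss* is the positive part of $\delta+2Z(N')-2Z(N)$.

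Costs and losses are subadditive under composition. A small loss means that the failure probability is paid for by a decrease of $Z$.

### 3.3 Patches and Portals

**Definition 4.** A *patch* is a subnetwork $P$ with terminals $s,t$, possibly equal, such that the thick edges of $P$ connect its vertices and only $s,t$ meet edges outside $P$. To *replace* $P$ is to substitute a single thick edge $st$ for it, or just the vertex $s$ if $s=t$.

In the next two lemmas, $P$ is a patch of $N$ with diameter at most $R$, and $m,\ell$ refer to $P$. The first lemma supplies the sharp constant, and is the only place where negative type is used.

**Lemma 1.** *If $Z(N)\le1$ and $|P|\le e^{\Lambda/2}$, then $P$ can be replaced with loss $O(e^{-\Lambda})$ and cost*

$$O(\eta)\,m+O_\eta(\gamma\Lambda)\,\ell+O(|P|R/\sqrt Q).$$

We cannot afford to pay for the whole thick length at every scale. The second lemma instead charges only for the length that disappears. It relies on the principle that a short curve is nearly straight at most places and scales, familiar from Jones (1990).

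**Lemma 2.** *If $Z(N)\le0.9$ and $|P|\le e^{\Lambda/3}$, then $P$ can be replaced with loss $O(|P|e^{-\Lambda})$ and cost*

$$O(\eta)\big(m+\Lambda(\ell-\rho(s,t))\big)+\rho(s,t)+O(|P|R/\sqrt Q).$$

A general graph has no useful patches. We create them by moving edges to portals, a device borrowed from Arora (1998). Put $r_*=Re^{-\gamma\Lambda/20}$. Call $N$ *ready at scale $R$* if $Z(N)\le0.8$, $|N|\le e^{\Lambda/4}$, $M\le e^\Lambda r_*$, and any two vertices within distance $R$ are joined by a thick path.

**Lemma 3.** *Let $N$ be ready at scale $R$. There are $r>0$ and a partition of its vertices into cells of diameter at most $R$, each containing a nonempty set of portals. Every cell is of one of two kinds:*

- *a tube, with two portals joined by a chain of vertices of the cell whose steps have length at most $r$;*
- *a junction, equipped with a tree on its portals (possibly a single point).*

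*Let $\pi(v)$ be the nearest portal in the cell of $v$, and call an edge crossing if it joins different cells. Then:*

*(a) $\sum_{\text{crossing }uv}\omega_{uv}\,[\rho(u,\pi(u))+\rho(v,\pi(v))]\le\alpha M$, where $\omega=1$ on thin edges and $\omega=\Lambda$ on thick edges.*

*(b) The total length of the junction trees, plus $r$ times the number of tubes, is at most $\alpha\ell$.*

*(c) The crossing edges, tubes and junction-tree edges number at most $\Lambda^2M/r_*$ in total.*

Lemmas 2 and 3 together give one step of the induction.

**Lemma 4.** *Let $N$ be ready at scale $R$. It reduces, with loss $O(e^{-\Lambda/2})$, to a network $N'$ on the portals with $|N'|\le\Lambda^2M/r_*$ and mass $M'\le(1+O(\alpha))M$. The cost is at most*

$$A_0\,\eta\,(M-M')+O(\alpha M)+O(|N|R/\sqrt Q),$$

*where $A_0$ depends only on $\beta,b$. If $u,v$ are joined by a thick path in $N$, then so are $\pi(u),\pi(v)$ in $N'$.*

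## 4 Example

The following simple graph separates the first two levels of the hierarchy. Take cliques $K_0,\dots,K_{h(h+1)}$ with $h$ vertices each, and join consecutive cliques by perfect matchings. For $0\le i<h$, add one long edge between $K_{i(h+1)}$ and $K_{(i+1)(h+1)}$. This graph has $n\sim h^3$ and $k\ge h-1$. By Corollary 1, the degree-4 relaxation succeeds with probability tending to one for every fixed $p<1/2$.

Now suppose that the $i$-th long edge is corrupted. Let $f(u)$ be the index of the clique containing $u$, clipped to the interval $[i(h+1),(i+1)(h+1)]$. Then

$$\sum_{uv\in E}X_{uv}(f(u)-f(v))^2\le h(h+1)-(h+1)^2<0.$$

For small $x>0$, the feasible matrix $Y_{uv}=\cos(x(f(u)-f(v)))$ has a larger objective than the ground truth. Hence the SDP succeeds with probability at most $(1-p)^h$.

## 5 Concluding Remarks

The degree-4 SoS relaxation has the same exact recovery threshold as maximum likelihood on every sequence of graphs, and this threshold depends only on the sizes of the cuts. The proof keeps $p$ fixed, and its constants are large. It does not cover $p\to1/2$ or the critical window. It would be interesting to know whether $\mathrm{err}_{\rm SoS}=O(\mathrm{err}_{\rm opt})$ holds with no slack in the exponent.

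---

# Supplementary Material

## A Detailed Proofs

We use the following known results.

**(F1)** (Hu 1963.) Two demands can be routed simultaneously, as fractional flows in an undirected capacitated graph, if each cut has capacity at least the demand it separates.

**(F2)** (Mendel and Naor 2007, Lemma 3.1, building on Calinescu–Karloff–Rabani and Fakcharoenphol–Rao–Talwar.) For every $r>0$, a finite metric space has a random partition into sets of diameter at most $r$ that separates any $u,v$ with probability at most

$$16\,\frac{\rho(u,v)}r\Big(1+\log\frac{|B(u,r)|}{|B(u,r/8)|}\Big).$$

**(F3)** (Bankevich and Karpov 2011, Theorem 1.) A connected simple graph on at least two vertices, $j$ of which have degree other than $2$, has a spanning tree with at least $j/4$ leaves.

**(F4)** (A form of Griffiths' inequality.) If all $\beta_e\ge0$, the sum of $\exp(-\sum_{e\in C}\beta_e)$ over a coset of a subspace of $\mathbb F_2^E$ is at most its sum over the subspace. This holds because the function has a nonnegative Fourier transform. Recall that the cuts, together with $\emptyset$, form a subspace.

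### A.1 Proof of Proposition 1

Let $Y$ be feasible, with Gram vectors $g_S$, which have unit length. Put $x_u=g_{\{1\}\triangle\{u\}}$ and $d(u,v)=\|x_u-x_v\|^2$, so that $d(u,v)=2-2Y_{\emptyset,\{u,v\}}$ for $u\ne v$. For distinct $u,v,w$,

$$0\le\|g_\emptyset-g_{\{u,v\}}-g_{\{v,w\}}+g_{\{u,w\}}\|^2=2\big(d(u,v)+d(v,w)-d(u,w)\big).$$

Thus $d\in\mathcal D$. If $d=0$, then every $g_S$ equals $g_\emptyset$, and $Y$ is the ground truth. Otherwise the objective of $Y$ is smaller than that of the ground truth by $\frac12\sum_eX_ed(e)>0$. ∎

### A.2 Elementary Reductions

For any edge $e$, we can write $1+Z(N)=z_0+z_1e^{-\beta_e}$, where $z_0,z_1$ do not depend on $\beta_e$ and $z_1\le z_0$ by (F4). Therefore

$$\text{lowering one capacity to }\Lambda\text{ multiplies }1+Z\text{ by at most }1+e^{-\Lambda}. \tag{5}$$

**Adding.** An edge $e$ with constant weight and capacity $x\ge0$ can be added between existing vertices with penalty $x\,d(e)$ and no loss.

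**Moving.** An edge $e=uv$ can be moved to existing vertices $u',v'$ if we add *legs* $uu'$ and $vv'$. The legs have the same type as $e$, and constant weight and capacity $\beta_e$. Thin legs satisfy (4), since $\beta\le b$ by Jensen's inequality. A cut that contained $e$ now contains one of the three edges, so there is no loss. The penalty is $(\sup|w_e|+\beta_e)(d(u,u')+d(v,v'))$.

**Clipping.** A thick edge can be given weight $1+\max\{-\Lambda,\min\{w_e,\Lambda\}\}$ and capacity $\min\{\beta_e,\Lambda\}$. This preserves the moment condition. The penalty is $d(e)$. Since $\mathbb P(w_e<-\Lambda)\le e^{-\Lambda}$, the loss is $O(e^{-\Lambda})$ by (5).

**Replacing.** Let $P$ be a patch, and suppose that $Z(N)\le1$. Write $Z(P)=Z_0+Z_1$, where $Z_1$ sums over the cuts separating $s$ from $t$. Then $Z_0\le Z(N)$, and $Z_1\le1+Z_0$ by (F4). Hence the numbers

$$c_0=\min\{\Lambda,-\log Z_0\},\qquad c_1=\min\Big\{\Lambda,\ \log\frac{1+Z_0}{Z_1}\Big\}$$

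are nonnegative. Suppose that a penalty $\Phi$ and a function $W$ of the weights in $P$ satisfy

$$\mathbb Ee^{-W}\le2e^{-c_1},\qquad \mathbb P\big(\exists d\in\mathcal D:\ P(d)+\Phi(d)<W d(s,t)\big)\le2Z_0+2e^{-\Lambda}. \tag{6}$$

Then $P$ can be replaced by an edge of weight $W+1$ and capacity $c_1$, at cost $\Phi(\rho)+\rho(s,t)$. Independence of the weights is preserved. Without the cap on $c_1$ we would have $1+Z(N)=(1+Z_0)(1+Z(N'))$. By (5), it follows that $Z(N')+Z_0\le Z(N)+2e^{-\Lambda}$, so the loss is at most $6e^{-\Lambda}$.

### A.3 Proof of Lemma 1

We establish (6), assuming that $P$ has an edge. The plan is to dominate the noise by demands on a sparse set of edges, and to route those demands.

**Choosing the demands.** Give each thin edge routing capacity $\kappa_e=\beta$, and each thick edge $\kappa_e=\beta_e+\log Q$. Every cut of $P$ contains a thick edge. Let $\lambda_1(e)$ be the least routing capacity of a cut that contains $e$ and separates $s,t$. Define $\lambda_0(e)$ likewise for cuts that do not separate them, with $\min\emptyset=\infty$. Put

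$$h(e)=\min\{\Lambda,\ \lambda_0(e)-c_0,\ \lambda_1(e)-c_1\}.$$

A cut counted in $Z_i$ has routing capacity at least $\log(Q/Z_i)\ge c_i$, so $h(e)\ge0$. If $h(e)<\Lambda$, the cut attaining the minimum has routing capacity at most $2\Lambda$, and hence $O(\Lambda)$ edges. Consequently,

$$\sum_ee^{-h(e)}\le|P|e^{-\Lambda}+O(\Lambda/Q)\,(e^{c_0}Z_0+e^{c_1}Z_1)\le\tfrac14. \tag{7}$$

**Routing one demand.** For routing purposes only, join every vertex $x\ne s$ to $s$ by a *sink edge* of routing capacity $\deg_P(x)/Q$.

Fix $e$ and $U\in\{0,c_0\}$. Place a demand $h(e)+U$ between the ends of $e$, and a demand $c_1-U$ between $s$ and $t$. If the latter is negative, add an extra edge $st$ of capacity $U-c_1$ instead. The cut condition holds:

- A cut separating only the ends of $e$ has capacity at least $h(e)+c_0$.
- A cut of $P$ separating both pairs has capacity at least $h(e)+c_1$.
- A cut separating only $s,t$ has capacity at least $c_1$.

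By (F1), the demands can be routed. Their total is at most $2\Lambda$.

Choose a routing on simple paths that minimizes the total load on the edges of $P$. Each path uses at most two sink edges, so the vertices with saturated sink edges have total degree at most $4\Lambda Q$. Every used edge of $P$ meets such a vertex, since otherwise some of its flow could be diverted through $s$. The routing therefore uses $O(\Lambda Q)$ edges of $P$, and hence $O(\Lambda Q)$ sink edges.

Let $\mathrm{supp}(e)$ consist of the edges of $P$ and the sink edges used for either value of $U$. It has at most $Q^2$ elements. The triangle inequality along the paths gives, for every metric $d$,

$$(h(e)+U)\,d(e)+(c_1-U)\,d(s,t)\le\sum_{f\in\mathrm{supp}(e)}\min\{\kappa_f,2\Lambda\}\,d(f). \tag{8}$$

The left side is affine in $U$, so (8) holds for all $U\in[0,c_0]$.

**Routing many demands.** For each $f$, let $n_f$ be the number of edges $e$ with $f\in\mathrm{supp}(e)$. Divide these edges into at most $1+n_f/Q^4$ groups of size at most $Q^4$. Two edges *conflict* if they share a group for some $f$. Let $\Gamma(S)$ consist of an edge set $S$ and all edges in conflict with a member of $S$. Then $|\Gamma(S)|\le2Q^6|S|$.

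Let $S$ be conflict-free, let $e_0\in S$, and let $U\in[0,c_0]$. Apply (8) to $e_0$ with this $U$. Apply it to the other members of $S$ with $U=0$, dropping the term $c_1d(s,t)$. Summing gives

$$\sum_{e\in S}h(e)d(e)+Ud(e_0)+(c_1-U)d(s,t)\le\sum_{e\in P}\beta_ed(e)+\Phi_1(d), \tag{9}$$

where

$$\Phi_1(d)=\ell(d)\log Q+\frac1Q\sum_x\deg_P(x)\,d(x,s)+\frac{2\Lambda}{Q^4}\sum_fn_f\,d(f).$$

Since $\sum_fn_f\le|P|Q^2$, the cost of $\Phi_1$ is $\ell\log Q+O(|P|R/Q)$.

**A union bound for the noise.** List the vertices in order of first visit by a walk around a thick spanning tree, starting at $s$. Cut the list into *blocks* of $Q$ vertices, the last possibly shorter. Halve each block recursively down to single vertices. For an interval $J$ of this hierarchy, let $z_J$ be its first vertex, and let $\mathrm{len}(J)$ be the sum of $d$ over its consecutive pairs. Summing over blocks $B$, and over all intervals $J$, gives

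$$\sum_B\mathrm{len}(B)\le2\ell(d),\qquad\sum_J\mathrm{len}(J)=O(\log Q)\,\ell(d). \tag{10}$$

Let $q=\lceil\eta^{-2}\rceil$. A *pattern* on a block $B$ consists of a set of *split* intervals, closed under taking parents, a label in $\mathbb Z^q$ for each split interval, and one further base label. It defines a map $y:B\to\mathbb Z^q$, where $y(v)$ is the base label plus the labels of the split intervals whose second half contains $v$. Its *price* is

$$7\log Q+A_q\sum_{\text{labels }z}(1+\|z\|),$$

where $A_q$ is chosen so that $\sum_{z\in\mathbb Z^q}e^{-A_q(1+\|z\|)}\le1/8$. There are at most $4^j$ ways to choose $j$ split intervals. So the sum of $e^{-\text{price}}$ over the patterns on one block is at most $Q^{-7}$.

A *code* consists of an edge set $S$, a set $T\subseteq\Gamma(S)$ of thick edges, and patterns on some of the blocks that meet $\Gamma(S)$. We set $y=0$ on all other blocks. The price of the code is $\sum_{e\in S}h(e)+7|T|\log Q$ plus the prices of its patterns. The code specifies the edge set

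$$F=T\cup\{\text{thin }uv\in\Gamma(S):\ \|y(u)-y(v)\|>\sqrt q/\eta\}.$$

By (7),

$$\sum_{\text{codes}}e^{-\text{price}}\le\sum_S(1+Q^{-7})^{6Q^6|S|}\prod_{e\in S}e^{-h(e)}\le\prod_e\big(1+2e^{-h(e)}\big)\le2.$$

Define

$$U=\log\sum_{\text{codes}}\exp\Big(\sum_{e\in F}(\beta_e-w_e)-\text{price}\Big).$$

The empty code gives $U\ge0$, and independence gives $\mathbb Ee^U\le2$. Every code satisfies

$$\sum_{e\in F}(\beta_e-w_e)\le\text{price}+U. \tag{11}$$

**Encoding a metric.** Fix the weights and a metric $d\in\mathcal D$, with vectors $x_v$. Build a maximal conflict-free set $S$ greedily, in order of decreasing $d$-length, starting with a longest edge $e_0$. Put $S_\tau=\{e\in S:d(e)>\tau\}$. Every edge with $d(e)>\tau$ lies in $\Gamma(S_\tau)$.

Take independent standard Gaussian vectors $g_1,\dots,g_q$, and put $f(v)=q^{-1/2}(\langle g_i,x_v-x_s\rangle)_{i\le q}$. For $e=uv$, the variable $D_e=\|f(u)-f(v)\|^2$ has mean $d(e)$ and variance $2d(e)^2/q$.

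Let $\mathrm{osc}(J)$ be the diameter of $f(J)$. By the triangle inequality for $d$, the increments of $\langle g_i,x_v\rangle$ along $J$ have variances at most those of a Brownian motion run for time $\mathrm{len}(J)$. The Sudakov–Fernique inequality and Gaussian concentration give

$$\mathbb E_g\,\mathrm{osc}(J)^2=O(\mathrm{len}(J)). \tag{12}$$

For $0<\tau<d(e_0)$, form a code as follows. Use the set $S_\tau$, and let $T$ consist of the thick edges with $d(e)>\tau$. Let $\hat y(v)$ be a nearest lattice point to $\sqrt qf(v)/(\eta\sqrt\tau)$. Split $J$ exactly when $\mathrm{osc}(J)>\eta\sqrt\tau$, and label it $\hat y(z_{J'})-\hat y(z_J)$, where $J'$ is its second half. Give $B$ the base label $\hat y(z_B)$. Include the patterns of those blocks that meet $\Gamma(S_\tau)$ and have a split interval or a nonzero base label.

On every block meeting $\Gamma(S_\tau)$, the value $y(v)$ equals $\hat y(z_J)$ for the largest unsplit $J$ containing $v$. It is therefore within $2\sqrt q$ of $\sqrt qf(v)/(\eta\sqrt\tau)$.

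Let $\psi(e)$ be the measure of the set of $\tau$ whose code has $e\in F$. For a thick edge, $\psi(e)=d(e)$. For a thin edge,

$$\min\Big\{d(e),\frac{D_e}{(1+4\eta)^2}\Big\}\le\psi(e)\le\frac{D_e}{(1-4\eta)^2},$$

so $\mathbb E_g|\psi(e)-d(e)|=O(\eta)\,d(e)$.

We now integrate the prices over $\tau$. The sets $S_\tau$ and $T$ contribute $\sum_{e\in S}h(e)d(e)+7\ell(d)\log Q$. A split interval contributes $O_\eta(\mathrm{osc}(J)/\sqrt\tau)$, and only when $\sqrt\tau<\mathrm{osc}(J)/\eta$. Its integral is $O_\eta(\mathrm{osc}(J)^2)$. Put $a_B=\mathrm{osc}(B)+\|f(z_B)\|$. A block has a pattern only when $\sqrt\tau=O_\eta(a_B)$, and the rest of its price is then $7\log Q+O_\eta(a_B/\sqrt\tau)$. This integrates to $O_\eta(a_B^2\log Q)$.

Integrate (11), average over the Gaussians, and use (10) and (12). We obtain

$$\sum_{e\in P}(\beta_e-w_e)d(e)\le\sum_{e\in S}h(e)d(e)+Ud(e_0)+\Phi_2(d), \tag{13}$$

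where

$$\Phi_2(d)=O(\eta)\,m(d)+O_\eta(\log Q)\Big(\ell(d)+\sum_Bd(s,z_B)\Big).$$

The first block starts at $s$, and there are at most $|P|/Q$ others. So $\sum_B\rho(s,z_B)\le|P|R/Q$.

**Conclusion.** If $U\le c_0$, then (9) and (13) give $P(d)+\Phi_1(d)+\Phi_2(d)\ge(c_1-U)d(s,t)$ for all $d\in\mathcal D$. Also $\mathbb P(U>c_0)\le2e^{-c_0}\le2Z_0+2e^{-\Lambda}$. Thus (6) holds with $W=c_1-U$. Since $\log Q\le3\gamma\Lambda$ and $\rho(s,t)\le\ell$, the cost is as claimed. ∎

### A.4 Proof of Lemma 2

If $s=t$, apply Lemma 1 with $\gamma$ small. Assume that $s\ne t$.

**Finding the straight part.** In the graph of thick edges, consider the bridges that separate $s$ from $t$. Removing them leaves components, which we call *blobs*. From $s$ to $t$, blobs and bridges form an alternating sequence of *items*, each with an entry vertex and an exit vertex.

For an item $i$, let $\lambda_i$ be its thick length, and put

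$$\nu_i=\lambda_i-\rho(s,\text{exit})+\rho(s,\text{entry})\ge0.$$

Extend $\lambda$ and $\nu$ additively to sets of items. The total of $\nu$ is $\ell-\rho(s,t)$. The entry and exit of a blob either coincide or are joined within it by two edge-disjoint thick paths. So $\nu_i\ge\lambda_i/2$ for every blob.

For $\theta\le1/8$, call an interval $J$ of items *$\theta$-bent* if $\nu(J)\ge\theta\lambda(J)$. Let $B_\theta$ be the union of these intervals. It contains every blob. Any family of intervals has a subfamily with the same union that covers each item at most twice. Hence every union $J'$ of $\theta$-bent intervals has $\nu(J')\ge\theta\lambda(J')/2$. In particular,

$$\lambda(B_\theta)\le2(\ell-\rho(s,t))/\theta. \tag{14}$$

Call the maximal runs of $B_\theta$ *clumps*, and call a thin edge between different clumps a *chord*. For a thin edge $e=uv$, let $J_e$ be the interval from the blob of $u$ to the blob of $v$, with $u$ coming first. If $e$ is a chord, then $J_e$ is not $\theta$-bent. Using $\lambda_i\le2\nu_i$ for the two end blobs, we get

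$$\rho(e)\ge\rho(s,v)-\rho(s,u)\ge\lambda(J_e)-4\nu(J_e)\ge\lambda(J_e)/2. \tag{15}$$

**Choosing $\theta$.** Suppose that $\lambda(J_e\cap B_\theta)>\eta\lambda(J_e)$, and let $J'$ be the union of the $\theta$-bent intervals meeting $J_e$. The interval $J_e\cup J'$ has $\lambda$ at most $2\lambda(J')/\eta$ and $\nu$ at least $\theta\lambda(J')/2$. So $J_e\subseteq B_{\eta\theta/4}$, and $e$ is not a chord at any threshold up to $\eta\theta/4$.

Among the values $\theta=(\eta/4)^i$ with $1\le i\le\lceil1/\eta\rceil$, each edge is therefore a chord with $\lambda(J_e\cap B_\theta)>\eta\lambda(J_e)$ at most once. By averaging and (15), one of these values satisfies

$$\sum_{\text{chords }e}\lambda(J_e\cap B_\theta)\le4\eta m.$$

Fix this $\theta$.

**Replacing the clumps.** Move each chord $e$ to the exit of its first clump and the entry of its second. Its legs have total length at most $\lambda(J_e\cap B_\theta)$, so these moves cost $O(\eta m)$. Every clump is now a patch. Replace those that contain an edge, using Lemma 1. By (14), and with $\gamma$ small in terms of $\eta$, the total cost and loss are within the claimed bounds.

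**Replacing the path.** What remains is a path of thick edges $f_1,\dots,f_j$ from $s$ to $t$, together with the chords. Write $i\in e$ if the chord $e$ spans $f_i$, and set

$$W_i=w_{f_i}+\sum_{e\ni i}w_e,\qquad\Phi(d)=b\sum_{\text{chords }e}\Big(\sum_{i\in e}d(f_i)-d(e)\Big).$$

This $\Phi$ is a penalty, and the remaining patch satisfies $P(d)+\Phi(d)\ge\sum_iW_i\,d(f_i)$. At $d=\rho$, the term of $e$ is at most $b\,\nu(J_e)\le b\,\theta\lambda(J_e)$. By (15), $\Phi$ costs $O(\eta m)$.

Let $W=\min_iW_i$. If $W_i+W_{i'}\ge0$ for all $i\ne i'$, then $\sum_iW_id(f_i)\ge Wd(s,t)$. For $W\ge0$ this is the triangle inequality. For $W=W_i<0$ it follows from $d(f_i)\le d(s,t)+\sum_{i'\ne i}d(f_{i'})$.

Let $C_i$ be the cut consisting of $f_i$ and the chords spanning it. Then $\mathbb Ee^{-W_i}$ is at most the term of $C_i$ in $Z_1$. Hence $\mathbb Ee^{-W}\le Z_1\le2e^{-c_1}$.

In $W_i+W_{i'}$, a chord spanning both edges occurs twice, and $\mathbb Ee^{-2w_e}\le1$. So $\mathbb Ee^{-W_i-W_{i'}}$ is at most the term of $C_i\triangle C_{i'}$ in $Z_0$. These cuts are distinct for distinct pairs. The probability that some $W_i+W_{i'}$ is negative is therefore at most $Z_0$. This proves (6) and completes the replacement. ∎

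### A.5 Proof of Lemma 3

Embed the vertices isometrically in a finite-dimensional $\ell_\infty$ space. Distinct components of the thick graph are more than $R$ apart.

For a thick component $a$, let $L_a(x)$ be the least length of a connected finite union of segments that passes within $x$ of each of its vertices. Trees with boundedly many corners suffice, so the minimum is attained by a tree. The function $L_a$ is nonincreasing, and $\sum_aL_a(x)\le\ell$.

Put $n_0=\lfloor\gamma\Lambda/(40\log\Lambda)\rfloor$. Choose $r$ uniformly from $\{r_*\Lambda^{2i}:0\le i<n_0\}$, so that $\Lambda^2r\le R$. Let $\Delta_a=L_a(r)-L_a(\Lambda^2r)$. Telescoping gives

$$\mathbb E\sum_a\Delta_a\le\ell/n_0. \tag{16}$$

Set $D=40r$ and $K=\lceil\sqrt\Lambda\rceil$. If $L_a(r)\le6D$, the component has diameter $O(r)$, and we make it a junction with one portal. Each other component is treated as follows.

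**The contact graph.** Cut an optimal tree for $L_a(r)$ into subtrees of length between $D$ and $3D$ that overlap only in points. We call them *pieces*, and there are at least three. Let $H$ be the graph joining two pieces when their distance is at most $5r$. Let $S$ be a spanning tree of $H$ in which adjacent pieces intersect.

Deleting the pieces that are leaves of $S$ leaves a connected set within $\Lambda^2r$ of every vertex. Hence $S$ has at most $\Delta_a/D$ leaves. In particular, $\Delta_a\ge2D$.

Call a piece *exceptional* if its degree in $H$ is not $2$, and let $j$ be the number of such pieces. By (F3), $H$ has a spanning tree $S'$ with at least $j/4$ leaves. An edge of $S'\setminus S$ either joins two exceptional pieces, or is the only edge outside $S$ at some leaf of $S$. So there are at most $j+\Delta_a/D$ such edges. Realize each by a segment of length at most $5r=D/8$, and delete the leaf pieces of $S'$ with their segments. The result is again connected and within $\Lambda^2r$ of every vertex. Therefore

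$$\frac{jD}4-\frac D8\Big(j+\frac{\Delta_a}D\Big)\le\Delta_a,$$

which gives $j\le9\Delta_a/D$. If $j=0$, declare one piece exceptional. The bound remains true.

The other pieces form paths in $H$, each with two outer edges to exceptional pieces. Fewer than $j$ of these paths lie in $S$ together with their outer edges, since $S$ is acyclic. Each of the others contains a leaf of $S$. So there are $O(\Delta_a/r)$ paths.

**Grouping the pieces.** Along each path, including its outer edges, mark every $K$-th edge, with a uniformly random offset. The $K$ pieces between two consecutive marks form a *run*. Only $O(K\Delta_a/r)$ pieces belong to no run.

Apply (F2) to the graph metric of $H$ with diameter $K\Lambda$. Within each part, group the pieces outside the runs into connected components, which we call *leftover groups*. The graph $H$ has at most $\ell/r_*\le e^\Lambda$ vertices. So any fixed edge of $H$ joins two different groups, whether runs or leftover groups, with probability $O(1/K)$.

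**Cells and portals.** Independently, apply (F2) to the vertices of $N$ with diameter $r$. Each part lies in one thick component. Assign the whole part to a piece within $r$ of one of its vertices, without regard to the grouping. Every vertex is then within $2r$ of its piece. Two vertices within distance $r$ receive equal or adjacent pieces.

The vertices assigned to a leftover group form a junction. We choose one portal from each piece that received a vertex. If the group has $g$ pieces, a walk around a spanning tree of the group gives a tree of length $O(gr)$ on the portals.

Now consider the vertices assigned to a run. Suppose that some chain among them, with steps at most $r$, leads from a vertex of the first piece to a vertex of the last. Then they form a tube, whose portals are the ends of that chain. Otherwise, split them into those reachable by such chains from the first piece, and the rest. Each nonempty part becomes a junction with one portal. We take this portal from the first or last piece, respectively, whenever that piece received a vertex.

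All cells have diameter $O(K\Lambda r)\le R$, and $\rho(v,\pi(v))=O(Kr)$ for every $v$.

**The estimates.** Consider the contribution of an edge $e=uv$ to (a).

If $\rho(e)\le r$ and $e$ is crossing, then its endpoints have adjacent pieces in different groups. Both are then within $O(r)$ of a portal of their cells. This event requires the vertex partition to separate $u$ from $v$. Given that partition, it has probability $O(1/K)$. The logarithms in (F2) sum to at most $\Lambda$ over the $n_0$ choices of $r$. The expected contribution of this case is thus $O(\Lambda/(n_0K))\,\omega_e\rho(e)$.

The case $r<\rho(e)\le\Lambda r$ occurs for at most one choice of $r$, and contributes $O(K/n_0)\,\omega_e\rho(e)$ in expectation. The case $\rho(e)>\Lambda r$ contributes $O(K/\Lambda)\,\omega_e\rho(e)$. All three coefficients are $o(\alpha)$.

By (16), the junction trees have expected total length $O(K\ell/n_0)=o(\alpha)\ell$. There are at most $\ell/(KD)$ tubes.

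Finally, (F2) bounds the expected number of crossing edges by $O(\Lambda M/r_*)$. The tubes and tree edges are no more numerous than the pieces, of which there are at most $\ell/r_*$. By Markov's inequality, some outcome satisfies (a), (b) and (c) together. ∎

### A.6 Proof of Lemma 4

Clip all thick edges, at cost $\ell\le\alpha M$. Apply Lemma 3, and move each crossing edge $uv$ to $\pi(u)\pi(v)$. By (a), both the cost and the increase in mass are $O(\alpha M)$.

Every vertex is now joined to a portal by a thick path within its cell. To see this, follow an old thick path toward a portal of the cell. If the path leaves the cell, take the leg of the first edge that does so.

A tube thus has at most two thick components. If it has two, the chain between its portals supplies two vertices, one in each component, within distance $r$. Join them by a thick edge of weight and capacity zero. Each tube is now a patch.

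For each junction, add two thick copies of its tree, with weight and capacity $\Lambda$. Duplicate all its portals but one. Attach the interior edges of the cell and the first tree to the duplicates. Keep the crossing edges and the second tree on the originals. The cell with its first tree is now a patch with $s=t$.

Duplication does not change $N(d)$. If the trees had infinite capacity, this operation would not increase $Z$, since it would only forbid the cuts that separate portals of one junction. By (5), its loss is $O(|N|e^{-\Lambda})$. By (b), the additions to tubes and junctions have cost and mass $O(\alpha M)$.

The network now has $O(|N|)$ edges and mass $M_1\le M+O(\alpha M)$. Replace every cell using Lemma 2, and let $N'$ be the result. The quantities $m+\Lambda(\ell-\rho(s,t))$ of the cells sum to $M_1-M'$. Their distances $\rho(s,t)$ sum to at most $M_1/\Lambda$. This gives the claimed cost, loss and mass.

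The edges of $N'$ are the moved crossing edges, one edge for each tube, and one tree for each junction. Hence (c) bounds $|N'|$. The portals of each cell are joined by thick edges in $N'$, and crossing thick edges survive. So $\pi$ preserves connection by thick paths. ∎

### A.7 Proof of Theorem 2

Normalize $\rho(E)=1$, so that all distances are at most $1$. Let $\mathcal T$ be a minimum spanning tree of the metric space $(V,\rho)$, with edge lengths $\rho_1\ge\rho_2\ge\cdots$. We first show that

$$\sum_i\rho_i\big(k+\log(1/\rho_i)\big)=O(1). \tag{17}$$

Deleting the tree edges longer than $x$ leaves $n(x)$ components. Every edge of $G$ between two of them is longer than $x$. Suppose that $n(x)\ge2$. The cuts $C$ around these components satisfy $\sum e^{-\beta|C|}\le2Z_G(\beta)\le1$. By Jensen's inequality, their average size is at least $\beta^{-1}\log n(x)$. It is also at least $k$. Integrating over $x$ gives

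$$\int_{n(x)\ge2}n(x)\max\{k,\ \beta^{-1}\log n(x)\}\,dx\le2.$$

Hence $\sum_i\rho_i\le2/k$ and $\sum_i\rho_i\log i\le2\beta$. The inequality $x\log(1/x)\le2x\log i+i^{-2}$ now gives (17).

**The schedule.** Put

$$\Lambda_j=4\beta k(1+\gamma)^j,\qquad R_j=e^{-(\Lambda_j-\Lambda_0)/10},\qquad\alpha_j=\Lambda_j^{-1/3}.$$

For large $k_0$, every $\Lambda_j$ is large enough for the lemmas, and $\sum_j\alpha_j\le\eta$. Choose $J$ so that $R_J$ is smaller than $1/|E|$ and than every distance between distinct vertices.

Start with $G$, all of whose edges are thin. For $j=J,J-1,\dots,1$, perform the following step, where $\phi$ is the composition of the portal maps used so far.

1. For each edge $xy$ of $\mathcal T$ with $R_j<\rho(x,y)\le R_{j-1}$, add a thick edge $\phi(x)\phi(y)$ of weight and capacity zero.
2. Apply Lemma 4 with $\Lambda=\Lambda_j$ and $R=R_{j-1}$. Here $r_*\ge R_j$.

**Readiness.** We check the hypotheses of Lemma 4 by induction.

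At step $j$, the map $\phi$ moves points by at most $\sum_{i\ge j}R_i\le2R_j$. An added edge thus has length at most $5\rho(x,y)$. Moreover,

$$\Lambda_j\le2\Lambda_{j-1}\le8\beta k+20\log(1/\rho(x,y)).$$

By (17), the mass added over all steps is $O(1)$. Lowering $\Lambda$ only lowers the mass, and Lemma 4 multiplies it by at most $1+O(\alpha_j)$. So the mass stays $O(1)$. In particular, $M\le e^\Lambda r_*$.

After the additions at step $j$, the vertices $\phi(x),\phi(y)$ are joined by a thick path for every edge $xy$ of $\mathcal T$ of length at most $R_{j-1}$. Two current vertices within distance $R_{j-1}$ are fixed by $\phi$, and their path in $\mathcal T$ uses only such edges. So they too are joined by a thick path.

By the previous step, or by the choice of $J$, the number of edges is $O(\Lambda_j^2)/R_{j+1}\le e^{\Lambda_j/4}$. Also,

$$|N|R_{j-1}/\sqrt Q\le O(\Lambda_j^2)\,e^{\gamma\Lambda_j/5-\gamma\Lambda_j}\le\alpha_j.$$

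Finally, the total loss is at most $\sum_{j\ge0}O(e^{-\Lambda_j/2})\le e^{-\beta k}\le Z_G(\beta)$. Thus $Z$ stays at most $3/4$.

**Conclusion.** After step $1$, the network is connected by thick edges and has $O(\Lambda_0^2)/R_1$ edges. Apply Lemma 2 to all of it, with $s=t$, $\Lambda=\Lambda_0$ and $R=1$. A single vertex remains.

The differences $M-M'$ sum to at most the initial mass plus the added mass. So the total cost is $O(\eta)$, which is at most $\zeta$ for small $\eta$. The last network has $N(d)=0$ and $Z=0$. The total failure probability is therefore at most $2Z_G(\beta)$ plus the total loss, and hence at most $3Z_G(\beta)$. ∎

### A.8 Proof of Theorem 1

Let $\beta=(1-\varepsilon)I$ and $\sigma^*=\frac12\log\frac{1-p}p$. We have $\mathbb Ee^{-\sigma^*X_e}=e^{-I}$, and $\mathbb Ee^{-2\sigma X_e}<1$ for $0<\sigma<\sigma^*$. Choose $\sigma<\sigma^*$ close to $\sigma^*$, and then $\xi>0$ small, so that $w_e=\sigma X_e-\xi$ satisfies (4) with $b=\sigma+\xi$. Take $k_0$ from Theorem 2 with $\zeta=\xi/4$.

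If $Z_G(\beta)>1/2$ or $k<k_0$, the claim holds with $A=\max\{2,e^{\beta k_0}\}$. Assume otherwise.

Let $\mathcal F$ be the event that (3) fails. For each of its finitely many outcomes, choose $d\in\mathcal D$ with $d(E)=1$ and $\sum_eX_ed(e)\le0$. This normalization is possible because $G$ is connected. Define

$$\rho=\mathbb E[d\mid\mathcal F]+\rho_0,$$

where $\rho_0$ puts all distinct vertices at distance $1/|E|$. Then $\rho(E)=2$. Let $\Phi$ be the penalty that Theorem 2 provides for $\rho$. By linearity and nonnegativity,

$$\mathbb E[\Phi(d)\mid\mathcal F]\le\Phi(\rho)\le\xi/2.$$

So $\Phi(d)<\xi$ with conditional probability at least $1/2$. On those outcomes, $\sum_ew_ed(e)+\Phi(d)<0$. Theorem 2 bounds their probability by $3Z_G(\beta)$. Hence $\mathbb P(\mathcal F)\le6Z_G(\beta)$. ∎

### A.9 Proof of Proposition 2

If all edges of a minimum cut are corrupted, maximum likelihood errs. Thus $\mathrm{err}_{\rm opt}\ge p^k$, and we may assume that $k$ is large.

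**A change of measure.** Let $q\in[1/2,1)$ and $\eta>0$. Suppose that $Z_G(\beta)\le1$ and that $\beta\ge D(q\|p)$, the binary relative entropy. We claim that, for $k$ large in terms of $p,q,\eta$, every family $\mathcal C$ of cuts satisfies

$$\mathbb P\big(\text{some }C\in\mathcal C\text{ has at least }q|C|\text{ corrupted edges}\big)\ge\frac15\sum_{C\in\mathcal C}e^{-(\beta+3\eta)|C|}. \tag{18}$$

For an edge set $T$, let $\mathbb P_T$ be the law in which the edges of $T$ are corrupted with probability $q$ instead of $p$. Let $e^{L(T)}$ be its density with respect to $\mathbb P$. Put

$$\Xi=\sum_{\text{cuts }C}e^{L(C)-(\beta+2\eta)|C|}.$$

Let $\mathcal A_C$ be the event that $C$ has at least $q|C|$ corrupted edges. The indicator of the event in (18) is at least the fraction of $\Xi$ contributed by the cuts $C\in\mathcal C$ for which $\mathcal A_C$ holds. So its probability is at least

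$$\sum_{C\in\mathcal C}e^{-(\beta+2\eta)|C|}\ \mathbb E_C[\mathbf 1_{\mathcal A_C}/\Xi].$$

Since $\mathbb P_C(\mathcal A_C)\ge1/4$ for large $k$, it suffices to prove that $\mathbb P_C(\Xi>e^{\eta|C|})\le1/20$.

Fix $C$, of size $s\ge k$. Call $T\subseteq C$ a *trace* if $T=C'\cap C$ for some cut $C'$, and let $\mu(T)$ be the least size of such a cut. By (F4),

$$\sum_{C':\,C'\cap C=T}e^{-\beta|C'\setminus C|}\le1+Z_G(\beta)\le2.$$

Hence

$$\mathbb E_C[\Xi\mid\text{noise on }C]\le2\sum_{\text{traces }T}e^{L(T)-(\beta+\eta)|T|-\eta\mu(T)}.$$

Under $\mathbb P_C$, each edge of $C$ contributes to $L$ with mean $D(q\|p)$. So there is $x\in(0,1]$, depending only on $p,q,\eta$, for which $\mathbb E_Ce^{x(L(T)-(\beta+\eta)|T|)}\le1$ for all $T\subseteq C$. Concavity and subadditivity of the $x$-th power give

$$\mathbb E_C\,\Xi^x\le2\sum_Te^{-x\eta\mu(T)}.$$

The graph has $\lfloor k/2\rfloor$ edge-disjoint spanning trees (Nash-Williams 1961). For each tree, list the at most $2s$ endpoints of $C$ in depth-first order. A cut of size $\mu(T)$ meets one of the trees in at most $3\mu(T)/k$ edges. It therefore changes sides at most $6\mu(T)/k$ times along that list. The tree and the positions of these changes determine $T$. Thus

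$$\mathbb E_C\,\Xi^x\le2k\big(1+e^{-x\eta k/6}\big)^{2s}\le e^{x\eta s}/20$$

for large $k$. Markov's inequality now proves (18).

**The case $Z_G((1+\varepsilon/2)I)\le1$.** Apply (18) to all cuts, with $q=1/2$, $\beta=(1+\varepsilon/2)I$ and $\eta=\varepsilon I/6$. This is allowed because $D(1/2\|p)=I$. If a cut is at least half corrupted, another labeling is at least as likely as $y^*$. Maximum likelihood with random tie-breaking, which is optimal, then errs with probability at least $1/2$. So $\mathrm{err}_{\rm opt}\ge Z_G((1+\varepsilon)I)/10$.

**The case $Z_G((1+\varepsilon/2)I)>1$.** Choose $\beta$ with $Z_G(\beta)=1$. Fix $q>1/2$ with $D(q\|p)\le(1+\varepsilon/2)I$, and put $\eta=(q-1/2)^2/32$. Since $\sum_{s\ge2}s^{-2}<1$, the cuts of some size $s\ge k$ contribute at least $s^{-2}$ to $Z_G(\beta)$. Let $\mathcal A$ be the event that one of them has at least $qs$ corrupted edges. By (18), $\mathbb P(\mathcal A)\ge e^{-4\eta s}$ for large $k$.

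Let $\mathcal B$ be the event that no cut is more than half corrupted. An outcome in $\mathcal A$ differs from every outcome in $\mathcal B$ on at least $(q-1/2)s$ edges of its witnessing cut. Its convex distance from $\mathcal B$ is therefore at least $(q-1/2)\sqrt s$.

Talagrand's (1995) inequality states that $\mathbb P(\mathcal B)$, times the probability of being at convex distance at least $t$ from $\mathcal B$, is at most $e^{-t^2/4}$. So $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-8\eta s}$, and $\mathbb P(\mathcal B)\le e^{-4\eta k}$. Maximum likelihood errs outside $\mathcal B$. The two cases together prove both assertions. ∎

### A.10 Proof of Corollary 1

For the first statement, choose $\varepsilon$ with $(1-\varepsilon)I(p')\ge(1+\varepsilon)I(p)$. Proposition 2 gives $Z_{G_n}((1+\varepsilon)I(p))\to0$, and Theorem 1 applies at $p'$.

For the second statement, $Z_{G_n}(\beta_n+x)\le e^{-xk}$ for $x\ge0$, so Theorem 1 applies when $I>\beta^*$. When $I<\beta^*$, we eventually have $Z_{G_n}((1+\varepsilon)I)\ge1$ for some fixed $\varepsilon>0$, and Proposition 2 applies.

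For the third statement, a graph has $O(n^{2x})$ cuts of size at most $xk$ (Karger and Stein 1996). Hence $Z_G(\beta)\to0$ whenever $\beta k\ge(2+\varepsilon/2)\log n$. Some fixed $\beta<I$ has this property, and Theorem 1 completes the proof. ∎
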